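# The Newton-bracketing method: an elementary convergence proof and the exact condition for a quadratic rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kim, Kojima and Toh on the Newton-bracketing method asserts that its upper and lower bounds converge monotonically to the optimal value, and that they do so quadratically under an interior point assumption. We derive the first assertion, together with superlinear convergence, from one instance of the Cauchy–Schwarz inequality. The second assertion is false as stated: for the doubly nonnegative relaxation of a quadratic problem in four binary variables, all of its hypotheses hold and the order of convergence is 4/3. The same inequality yields a growth condition that is necessary and sufficient for a quadratic estimate uniform in the starting point. This condition holds for almost every objective function.

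**Key words.** Conic optimization, doubly nonnegative relaxations, Newton-bracketing method, Dinkelbach's method, order of convergence.

**AMS Classification.** 90C20, 90C22, 90C25.

## 1 Introduction

We study the convergence of the Newton-bracketing method for a conic optimization problem (COP) with one linear equality constraint. Such problems arise as Lagrangian doubly nonnegative (DNN) relaxations of quadratic optimization problems (QOPs), and the method has been used to bound large quadratic assignment problems [8, 10]. The optimal value $y^*$ is the largest zero of a function $g$, where $g(y)$ is the distance from a matrix $G(y)$ to the dual cone. Kim, Kojima and Toh [10] combined the Newton iteration for $g$, suggested in [3], with the lower bound of [2]. Their main result [10, Theorem 3.3] makes two assertions.

- **(A)** The upper bounds $y^k$ and the lower bounds $\mathrm{lb}^k$ enclose $y^*$ and converge to it monotonically.
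- **(B)** If $G(z)$ is interior to the dual cone for some $z$, then both sequences converge quadratically.

Their proof imports from [3] strong duality, the convexity and differentiability of $g$, a formula for $g'$, and the positivity of the right derivative at $y^*$. It then extends $g$ to a continuously differentiable function and invokes the monotone Newton theorem [13, 13.3.4]. This last step has a gap: the classical quadratic estimate requires a Lipschitz derivative, and only continuity has been established.

The purpose of this paper is to give a simpler proof and to determine how much of the theorem is true. **Assertion (B) is false as stated**, so we prove a corrected form of it. We obtain the following.

- Assertion (A) holds in full, and the convergence is always superlinear.
- A quadratic estimate, with a constant independent of the starting point, holds exactly when Condition (IV) of Section 3 is satisfied.
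- Assertion (B) fails from every starting point for a problem in the class of DNN relaxations treated in [10, Section 5].

The convergence proof uses the Cauchy–Schwarz inequality and the compactness of the feasible region. It needs no duality theorem, no convexity or differentiability of $g$, and no theorem on Newton's method.

Several of the ideas are known. Lemma 3.2 identifies the iteration with Dinkelbach's method [7] for a fractional program. The resulting contraction estimate (7) is of the kind used by Schaible [15] to prove superlinear convergence of that method; see [1, Theorem A.1] for a version for convex functions of one variable. The interpretation of the Newton iterate as a primal objective value, and the two estimates on the lower bound, are from [2, 10] and are proved again here. Nurminski [12] obtained superlinear convergence, and quadratic convergence under quadratic growth, for a related projection method. Borde and Crouzeix [5] gave a necessary and sufficient condition for quadratic convergence of a Dinkelbach-type method in generalized fractional programming. To our knowledge, the counterexample to (B) and the characterization by Condition (IV) are new.

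Section 2 describes the problem and the method, and Section 3 contains the whole convergence proof. Section 4 gives sufficient conditions for the quadratic rate. The counterexamples are in Section 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The primal and dual problems

Let $\mathbb V$ be a product of spaces of symmetric matrices. We regard its elements as block diagonal matrices, with the trace inner product and the Frobenius norm. Let $\mathbb K_1=\mathbb K_1^*$ be the positive semidefinite cone of $\mathbb V$, let $\mathbb K_2\subset\mathbb V$ be a closed convex cone, and put $\mathbb K=\mathbb K_1\cap\mathbb K_2$. A star on a cone denotes its dual. Given $Q,H\in\mathbb V$, write

$$F=\{W\in\mathbb K:\langle H,W\rangle=1\},\qquad G(y)=Q-yH .$$

The primal COP minimizes $\langle Q,W\rangle$ over $F$, and the dual COP is

$$y^*=\sup\{y:G(y)\in\mathbb K_1^*+\mathbb K_2^*\}.\tag{1}$$

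The standing assumptions of [10] give the following conditions, which we assume throughout.

**Condition (I)** $F\neq\emptyset$ and $H\in\mathbb K^*$.

**Condition (II)** $\mathbb K^*=\mathbb K_1^*+\mathbb K_2^*$.

**Condition (III)** $\langle I,W\rangle\le\rho$ for every $W\in F$, where $\rho>0$ is given.

By Condition (III), $F$ is compact. If $X\in\mathbb K$ and $\langle H,X\rangle=0$, then $F+\mathbb R_+X\subset F$, which forces $X=0$. Every nonzero element of $\mathbb K$ is therefore a positive multiple of an element of $F$. Hence $G(y)\in\mathbb K^*$ if and only if $y\le\langle Q,W\rangle$ for all $W\in F$, and

$$y^*=\min\{\langle Q,W\rangle:W\in F\}.\tag{2}$$

For $z<y^*$, the functional $\langle G(z),\cdot\rangle$ is positive on the compact set $F$, so $G(z)$ is interior to $\mathbb K^*$. Thus **the hypothesis of (B) always holds**.

### 2.2 The Newton-bracketing method

Moreau's theorem [11] says that each element of $\mathbb V$ is uniquely of the form $Y-X$ with $Y\in\mathbb K^*$, $X\in\mathbb K$ and $\langle X,Y\rangle=0$, and that $Y$ is its projection onto $\mathbb K^*$. By Condition (II), the system

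$$G(y)=Y_1+Y_2-X,\qquad X\in\mathbb K,\quad Y_i\in\mathbb K_i^*,\quad\langle X,Y_i\rangle=0\quad(i=1,2)\tag{3}$$

is therefore solvable, and $X$ is determined by $y$. Put $g(y)=\|X\|$, which vanishes exactly when $y\le y^*$. Define

$$t=\min\{0,\lambda_{\min}(G(y)-Y_2)\},\qquad y^+=y-\frac{\|X\|^2}{\langle H,X\rangle}\quad(\text{if }X\ne0).\tag{4}$$

The second formula is the Newton step of [10], whose slope is $\langle H,X\rangle/\|X\|$.

**Algorithm 2.1** ([10, Algorithm 3.2]).

- **Step 0:** Take any $y^0>y^*$, and set $\mathrm{lb}^0=-\infty$ and $k=0$.
- **Step 1:** Solve (3) at $y=y^k$, and set $\mathrm{lb}^{k+1}=\max\{\mathrm{lb}^k,\ y^k+\rho t\}$.
- **Step 2:** Stop if $X=0$. Otherwise set $y^{k+1}=y^+$, increase $k$ by one, and return to Step 1.

If the algorithm stops, we continue both sequences with their last values.

## 3 Convergence of the Newton-bracketing method

Let $S$ be the set of optimal solutions of (2), and let

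$$\Delta(W)=\langle Q,W\rangle-y^*,\qquad\nu=\min_{W\in S}\|W\|>0,\qquad\varepsilon_k=y^k-y^* .$$

The following condition is assumed only where it is mentioned.

**Condition (IV)** There is a $\kappa\ge0$ such that $\nu-\|W\|\le\kappa\sqrt{\Delta(W)}$ for every $W\in F$.

**Theorem 3.1.**

*(i) We have $\mathrm{lb}^k\le y^*\le y^k$ for all $k$, $y^k\downarrow y^*$ and $\mathrm{lb}^k\uparrow y^*$. Moreover,*

$$\varepsilon_k\le y^k-\mathrm{lb}^{k+1}\le\rho\|H\|\,\varepsilon_k .\tag{5}$$

*(ii) Either the algorithm stops, or $\varepsilon_{k+1}/\varepsilon_k\to0$.*

*(iii) Under Condition (IV), $\varepsilon_{k+1}\le(\kappa/\nu)^2\varepsilon_k^2$ for all $y^0$ and $k$.*

*(iv) Conversely, if $\varepsilon_{k+1}\le C\varepsilon_k^2$ for all $y^0$ and $k$, then Condition (IV) holds with $\kappa=4\nu\sqrt C$.*

The proof rests on one lemma. For $\varepsilon>0$, solve (3) at $y=y^*+\varepsilon$, and put

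$$W_\varepsilon=X/\langle H,X\rangle\in F,\qquad\varepsilon^+=y^+-y^* .$$

**Lemma 3.2.** *We have $\varepsilon^+=\Delta(W_\varepsilon)$, and*

$$\frac{\varepsilon-\Delta(W)}{\|W\|}\le g(y)=\frac{\varepsilon-\varepsilon^+}{\|W_\varepsilon\|}\qquad\text{for every }W\in F.\tag{6}$$

*Proof.* The inner product of (3) with $W\in F$ gives

$$\varepsilon-\Delta(W)=\langle X,W\rangle-\langle Y_1+Y_2,W\rangle\le\|X\|\,\|W\| .$$

Equality holds for $W=W_\varepsilon$, because $W_\varepsilon$ is a positive multiple of $X$. Finally, $\|X\|\,\|W_\varepsilon\|=\varepsilon-\varepsilon^+$ by (4). ∎

*Proof of Theorem 3.1.* In (6), choose $W\in S$ with $\|W\|=\nu$. This gives

$$0\le\varepsilon^+\le\frac{\nu-\|W_\varepsilon\|}{\nu}\,\varepsilon .\tag{7}$$

(i) Since $\langle H,W_\varepsilon\rangle=1$, we have $\|W_\varepsilon\|\ge1/\|H\|$. Thus (7) shows that $\varepsilon_k$ decreases to $0$ at least geometrically, and (6) shows that $g(y)\le\|H\|\varepsilon$. From $G(y)-Y_2=Y_1-X\succeq-g(y)I$ we get $t\ge-\|H\|\varepsilon$. On the other hand, every $W\in S$ satisfies

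$$-\varepsilon=\langle G(y),W\rangle\ge\langle G(y)-Y_2,W\rangle\ge t\langle I,W\rangle\ge\rho t .\tag{8}$$

Hence $y-\rho\|H\|\varepsilon\le y+\rho t\le y^*$. This also holds for $\varepsilon=0$, where $X=0$ and $t=0$. We obtain (5), and so the nondecreasing sequence $\mathrm{lb}^k$ tends to $y^*$.

(ii) Since $\Delta(W_\varepsilon)\le\varepsilon$, every cluster point of $W_\varepsilon$ as $\varepsilon\downarrow0$ lies in $S$ and has norm at least $\nu$. Also $\|W_\varepsilon\|\le\nu$ by (7). Hence $\|W_\varepsilon\|\to\nu$, and (7) gives $\varepsilon^+/\varepsilon\to0$.

(iii) Condition (IV) at $W=W_\varepsilon$ turns (7) into $\varepsilon^+\le(\kappa/\nu)\,\varepsilon\sqrt{\varepsilon^+}$, which is the assertion.

(iv) By (6), $\|W_\varepsilon\|(\varepsilon-\Delta(W))\le\varepsilon\|W\|$. Since $\|W_\varepsilon\|\le\nu$, we always have

$$\|W_\varepsilon\|\le\|W\|+\nu\Delta(W)/\varepsilon\qquad(W\in F,\ \varepsilon>0).\tag{9}$$

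Now assume that $\Delta(W_\varepsilon)\le C\varepsilon^2$ for all $\varepsilon>0$. Applying (9) at $\varepsilon/2$ with $W=W_\varepsilon$ gives $\|W_{\varepsilon/2}\|\le\|W_\varepsilon\|+2\nu C\varepsilon$. Sum this over $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$, use the limit found in (ii), and apply (9) again:

$$\nu\le\|W_\varepsilon\|+4\nu C\varepsilon\le\|W\|+\nu\bigl(\Delta(W)/\varepsilon+4C\varepsilon\bigr).$$

Taking the infimum over $\varepsilon>0$ yields $\nu-\|W\|\le4\nu\sqrt{C\Delta(W)}$. ∎

**Remark 3.3** (The lower bounds). By (5), the width $y^k-\mathrm{lb}^{k+1}$, which bounds both errors, inherits the rates in (ii) and (iii). This is how a rate passes to the lower bounds in [10] as well. In addition, (8) and the monotonicity of $\varepsilon_k$ give

$$y^*-\mathrm{lb}^{k+1}\ge\Bigl(\frac{\rho}{\langle I,W\rangle}-1\Bigr)\varepsilon_k\qquad(W\in S).\tag{10}$$

So if some optimal solution has trace less than $\rho$, the two errors are within constant factors of each other.

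**Remark 3.4** (The slope). By (6) and the proof of (ii), the right derivative of $g$ at $y^*$ always equals $1/\nu>0$. The slope used in the Newton step is $1/\|W_\varepsilon\|$. If it is Lipschitz for small $\varepsilon>0$, then $\nu-\|W_\varepsilon\|=O(\varepsilon)$, and Condition (IV) follows from (7) and (iv). Part (iii) therefore covers every case in which the Lipschitz hypothesis missing from [10] holds.

## 4 Sufficient conditions for quadratic convergence

Since $\nu-\|W\|\le\operatorname{dist}(W,S)$, Condition (IV) follows from the quadratic growth property

$$\operatorname{dist}(W,S)\le\kappa\sqrt{\Delta(W)}\qquad(W\in F).\tag{11}$$

We record two known sources of (11), with their proofs. The first is [4, Proposition 8]. The second is a form of the error bound under strict complementarity [6, 16].

**Proposition 4.1.** *Property (11), and hence quadratic convergence, holds in each of the following cases.*

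*(i) The cones and $H$ are fixed, and $Q$ lies outside a certain set of Lebesgue measure zero.*

*(ii) $\mathbb K_2$ is polyhedral, and there are $\bar W\in S$ and $Z_i\in\mathbb K_i^*$ with $G(y^*)=Z_1+Z_2$ and $\bar W+Z_1\succ0$.*

*Proof.* (i) Alexandrov's theorem [14, Theorem 13.51] says that a finite concave function has a second-order expansion at almost every point. Apply it to $\sigma(Q)=\min_{W\in F}\langle Q,W\rangle$. For almost every $Q$, there are $\bar W$ and $c>0$ such that

$$\sigma(Q+D)\ge y^*+\langle D,\bar W\rangle-c\|D\|^2\qquad\text{for all small }D.$$

Take $D=-\tau(W-\bar W)$, where $\tau\in(0,1/c)$ is small enough for all $W\in F$. Since $\langle Q+D,W\rangle\ge\sigma(Q+D)$, we obtain $\Delta(W)\ge(\tau-c\tau^2)\|W-\bar W\|^2$. Thus $S=\{\bar W\}$ and (11) holds.

(ii) For $W\in F$, we have $\Delta(W)=\langle Z_1,W\rangle+\langle Z_2,W\rangle$, and both terms are nonnegative. Hence $S=P\cap\mathbb K_1$, where $P$ is the polyhedron

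$$P=\{U\in\mathbb K_2:\langle H,U\rangle=1,\ Z_1U=0,\ \langle Z_2,U\rangle=0\}.$$

Because $\|Z_1^{1/2}W^{1/2}\|^2=\langle Z_1,W\rangle$ and $F$ is bounded, $W$ violates the constraints of $P$ by $O(\sqrt{\Delta(W)})$. Hoffman's theorem [9] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining linear constraints. So there is a $U\in P$ with $d:=\|U-W\|=O(\sqrt{\Delta(W)})$. In particular, $U\succeq-dI$.

The ranges of $U$ and $\bar W$ lie in $\ker Z_1$. On this subspace $\bar W\succeq\mu I$, where $\mu=\lambda_{\min}(\bar W+Z_1)>0$. Thus $(\mu U+d\bar W)/(\mu+d)$ belongs to $P\cap\mathbb K_1=S$, and it is within $O(d)$ of $W$. ∎

## 5 Counterexamples to quadratic convergence

### 5.1 A DNN relaxation of a binary quadratic optimization problem

Consider the QOP

$$\min\{(1-2u_1+u_2)^2+(6-4u_3-5u_4)^2:u\in\{0,1\}^4\}.\tag{12}$$

We form its DNN relaxation as in [10, Section 5], keeping the constant term of the objective, which merely translates $y$. The space $\mathbb V$ consists of the symmetric matrices indexed by $0,\dots,4$, and

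$$\mathbb K_2=\{X:X_{ij}\ge0,\ X_{0i}=X_{ii}\text{ for all }i,j\},\qquad\langle H,X\rangle=X_{00},$$

$$Q=aa^T+bb^T,\qquad a=(1,-2,1,0,0)^T,\qquad b=(6,0,0,-4,-5)^T.$$

Condition (I) holds because $H\succeq0$ and the all-ones matrix lies in $F$. For $W\in F$ we have $W_{ii}^2=W_{0i}^2\le W_{ii}$, so Condition (III) holds exactly when $\rho\ge5$.

To check Condition (II), let $X^\circ$ be the sum of $xx^T$ over $x\in\{1\}\times\{0,1\}^4$. This matrix is positive definite and lies in $\mathbb K_2$. For $Y_i\in\mathbb K_i^*$, the inequality $\langle X^\circ,Y_1\rangle\le\langle X^\circ,Y_1+Y_2\rangle$ bounds $Y_1$, and hence $Y_2$, in terms of $Y_1+Y_2$. So $\mathbb K_1^*+\mathbb K_2^*$ is closed, and it equals its closure $\mathbb K^*$.

By Section 2.1, every hypothesis of (B) is satisfied.

**Theorem 5.1.** *For this problem, every $\rho\ge5$ and every $y^0>y^*$, there are $c,c'>0$ such that, for all $k$,*

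$$c\,\varepsilon_k^{4/3}\le\varepsilon_{k+1}\le c'\varepsilon_k^{4/3},\qquad y^*-\mathrm{lb}^{k+1}\ge\tfrac7{43}\,\varepsilon_k .$$

*Neither error is $O(\theta^{2^k})$ for any $\theta\in(0,1)$. Thus neither sequence converges quadratically, even in the weaker R-quadratic sense.*

The proof uses the following description of $F$ near the optimum. The exponent $1/4$ comes from two successive square roots, the mechanism familiar from Sturm's error bounds [16].

**Lemma 5.2.** *We have $y^*=0$ and $S=\{W^*\}$, where*

$$W^*=\frac1{10}\begin{pmatrix}10&10&10&5&8\\10&10&10&5&8\\10&10&10&5&8\\5&5&5&5&2\\8&8&8&2&8\end{pmatrix}.$$

*There are $c_1,c_2,c_3,s_0>0$ and matrices $U(s)\in F$ such that*

$$\|U(s)\|\le\nu-c_1s,\qquad\Delta(U(s))\le c_2s^4\qquad(0\le s\le s_0),\tag{13}$$

$$\|W-W^*\|\le c_3\Delta(W)^{1/4}\qquad(W\in F).\tag{14}$$

*Proof.* Let $p(s)=(1,s)/(1+s^2)\in\mathbb R^2$. Then $\|p(s)\|^2=\langle p(0),p(s)\rangle$, and $\langle p(s),p(s')\rangle\ge0$ whenever $ss'\ge-1$. Hence, for $0\le s\le1$, the Gram matrix $U(s)$ of

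$$p(0),\quad p(s),\quad p(2s),\quad p(1)=(\tfrac12,\tfrac12),\quad p(-\tfrac12)=(\tfrac45,-\tfrac25)$$

lies in $F$, and $U(0)=W^*$. Since $4p(1)+5p(-\frac12)=6p(0)$ and $p(s)=(1,s)+O(s^2)$,

$$\langle Q,U(s)\rangle=\|p(0)-2p(s)+p(2s)\|^2=O(s^4).$$

As $Q\succeq0$, it follows that $y^*=0$ and $W^*\in S$.

Up to symmetry and terms $O(s^2)$, the only entries of $U(s)$ that vary are $U_{i3}=\frac12+\frac12is$ and $U_{i4}=\frac45-\frac25is$ for $i=1,2$. Therefore

$$\|U(s)\|^2-\|W^*\|^2=4(1+2)\bigl(\tfrac14-\tfrac8{25}\bigr)s+O(s^2)=-\tfrac{21}{25}s+O(s^2).$$

It remains to prove (14), which gives $S=\{W^*\}$ and $\nu=\|W^*\|$, and thereby completes (13).

Let $W\in F$ and $\Delta=\Delta(W)$. From $W^2\preceq5W$ we get $\|Wa\|^2+\|Wb\|^2\le5\Delta$. Components $0,1,2$ of $Wa$ and components $0,3,4$ of $Wb$ are

$$1-2W_{01}+W_{02},\qquad W_{12}-W_{01},\qquad2W_{02}-2W_{12},$$

$$6-4W_{03}-5W_{04},\qquad2W_{03}-5W_{34},\qquad W_{04}-4W_{34}.$$

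Equating them to zero gives a nonsingular linear system in six unknowns, solved by the entries of $W^*$. These six entries of $W$, and with them its diagonal, thus differ from those of $W^*$ by $O(\Delta^{1/2})$.

The remaining entries are $W_{ij}$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. The Cauchy–Schwarz inequality for the form $W\succeq0$ gives

$$(W_{ij}-W_{0j})^2\le(W_{00}-2W_{0i}+W_{ii})W_{jj}\le1-W_{0i}=O(\Delta^{1/2}).$$

Since $W^*_{ij}=W^*_{0j}$ and $\Delta$ is bounded on $F$, (14) follows. ∎

*Proof of Theorem 5.1.* Let $0<\varepsilon\le\varepsilon_0$. By (14), $\nu-\|W_\varepsilon\|\le c_3(\varepsilon^+)^{1/4}$. Substituting this in (7) gives $\varepsilon^+\le(c_3\varepsilon/\nu)^{4/3}$.

For the reverse inequality, fix $\eta>0$ with $\eta\varepsilon_0^{1/3}\le s_0$ and $\nu c_2\eta^3\le c_1/2$. Apply (9) to $W=U(s)$ with $s=\eta\varepsilon^{1/3}$. By (13),

$$c_3(\varepsilon^+)^{1/4}\ge\nu-\|W_\varepsilon\|\ge c_1s-\nu c_2s^4/\varepsilon\ge\tfrac12c_1\eta\,\varepsilon^{1/3}.$$

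Thus $\varepsilon^+\ge c\,\varepsilon^{4/3}$ for some $c>0$, and the algorithm never stops. The estimate on the lower bounds is (10) with $\langle I,W^*\rangle=43/10$ and $\rho\ge5$.

Finally, iterating $\varepsilon_{k+1}\ge c\,\varepsilon_k^{4/3}$ gives $\varepsilon_k\ge\exp(-M(4/3)^k)$ for some $M>0$. This excludes a bound $O(\theta^{2^k})$ for either error. ∎

### 5.2 A nonpolyhedral cone

For a general cone $\mathbb K_2$, no order greater than one can be guaranteed. Let $\phi(s)=\exp(-1/s)$ with $\phi(0)=0$. This function is increasing and convex on $[0,\frac12]$. Take $\mathbb V=\mathbb R^3$, viewed as three $1\times1$ blocks, with $H=(1,0,0)$ and $Q=(0,0,1)$. Let $\mathbb K_2$ be the cone generated by

$$F=\{(1,1-s,z):0\le s\le\tfrac12,\ \phi(s)\le z\le1\}.$$

Since $\mathbb K_2\subset\mathbb K_1$, Condition (II) holds. Conditions (I) and (III) hold with $\rho=3$, and $y^*=0$.

Write $W_\varepsilon=(1,1-s_\varepsilon,\varepsilon^+)$ and fix $q>1$. For small $\varepsilon$, let $s=1/(q\log(1/\varepsilon))$, so that $\phi(s)=\varepsilon^q$. Inequality (9) at $W=(1,1-s,\varepsilon^q)$ gives

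$$\sqrt{1+(1-s_\varepsilon)^2}\le\sqrt{1+(1-s)^2}+O(\varepsilon^{q-1}).$$

The function $\sqrt{1+(1-s)^2}$ has derivative at most $-1/\sqrt5$ on $[0,\frac12]$. Hence $s_\varepsilon\ge s-O(\varepsilon^{q-1})\ge s/q$ for small $\varepsilon$, and

$$\varepsilon^+\ge\phi(s/q)=\varepsilon^{q^2}.$$

As $q>1$ is arbitrary, Theorem 3.1(ii) cannot be improved to any order above one under Conditions (I)–(III) alone.

## 6 Concluding remarks

The analysis of the Newton-bracketing method reduces to inequality (6). Its consequence (7) bounds the contraction factor by the relative amount by which $\|W_\varepsilon\|$ falls short of the least norm of an optimal solution. Compactness makes this amount tend to zero, and Condition (IV) characterizes when the resulting rate is uniformly quadratic.

The failure of (B) concerns only the rate in exact arithmetic. It does not affect the validity of the lower bounds computed in [10], since (8) holds for every $y$ and every $Y_2\in\mathbb K_2^*$.
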